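\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\mS{\mathbb S}
\def\mB{\mathbb B}
\def\Q{\mathbf E}
\def\cF{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{From the SK $\sim 0.763$ to the Hopfield $\sim 1.778$ ground state energy:\\ an asymptotic sharpening of Chevet's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We relate three quantities attached to a set $T$ of unit vectors in $\R^n$: the positive Hopfield ($+$Hop) ground state energy $\xi_m(T)=\E\sup_{x\in T}\|Gx\|$, where $G$ is an $m\times n$ standard Gaussian matrix; the Sherrington--Kirkpatrick (SK) ground state energy $P(T)$; and the Gaussian width $w(T)$. We prove that, uniformly over $T$,
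\[
\xi_m(T)\le\sqrt{m+2\sqrt m\,P(T)+w(T)^2}+o(\sqrt{m+n}).
\]
Since $P\le w$, this sharpens Chevet's bound $\sqrt m+w$ up to the error term. In the proportional regime $m/n\to\alpha\in(0,\infty)$ it shows that Chevet's bound is asymptotically tight exactly when $P=w-o(\sqrt n)$. On the binary cube, it and an explicit construction place the squared normalized $+$Hop energy between $\alpha+2/\pi+2\sqrt\alpha\,\varrho$ and $\alpha+2/\pi+2\sqrt\alpha\,P_*$, where $\varrho=0.76275\ldots$ is explicit and $P_*$ is the Parisi constant. With the numerical value $P_*\approx0.76317$, the resulting interval for the energy at $\alpha=1$ is $[1.7782,1.7785]$. For the negative model, on the cube only, we obtain the upper bound $\alpha+2/\pi-2\sqrt\alpha\,P_*$ on the squared normalized energy.

\vspace*{0.2in}\noindent{\bf Index Terms: Hopfield models; SK model; Chevet's inequality; Gaussian width}.

\section{Introduction}

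Let $T$ be a nonempty subset of the unit sphere $\mS^{n-1}\subset\R^n$, and let $G\in\R^{m\times n}$ have independent standard normal entries. The object of this paper is
\begin{equation}\label{eq:xi}
\xi_m(T)\triangleq\E\sup_{x\in T}\|Gx\|.
\end{equation}
For the binary cube $\mB^n=\{\pm1/\sqrt n\}^n$ this is the ground state energy of the \emph{positive} Hopfield model ($+$Hop). Minimizing instead gives the \emph{negative} model ($-$Hop).

Stojnic \cite{Sto25} recently evaluated both models at $m=n$, alongside the SK model. After division by $\sqrt n$, his predictions are $1.77842$ for $+$Hop and about $0.7632$ for SK, and his CLuP algorithm reaches $0.3330$ for $-$Hop. These numbers come from separate computations. However,
\begin{equation}\label{eq:coincidence}
\sqrt{1+\tfrac2\pi+2\times0.7632}\approx1.7785,\qquad
\sqrt{1+\tfrac2\pi-2\times0.7632}\approx0.332,
\end{equation}
and $\sqrt{2/\pi}$ is the normalized Gaussian width of the cube. This raises a question: \emph{is there a general law that bounds the Hopfield energy of a set by its SK energy and its width, and that explains (\ref{eq:coincidence})?}

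We show that there is. The first expression in (\ref{eq:coincidence}) is an instance of an asymptotic upper bound valid for every $T$, with no product structure, symmetry, or assumption on replica symmetry breaking. The second is an upper bound for $-$Hop on the cube.

\section{Hopfield and SK models --- basics, prior work, and contributions}

Let $A\in\R^{n\times n}$ and $g\in\R^n$ have independent standard normal entries. The SK ground state energy and the Gaussian width of $T$ are
\begin{equation}
P(T)\triangleq\frac1{\sqrt2}\,\E\sup_{x\in T}x^\top Ax,\qquad w(T)\triangleq\E\sup_{x\in T}g\cdot x.
\end{equation}
Both increase with $T$. In this normalization $P(\mS^{m-1})\sim\sqrt m$, $w(\mB^n)=\sqrt{2n/\pi}$, and $P(\mB^n)\sim P_*\sqrt n$, where $P_*$ is the Parisi constant \cite{Gue03,Tal06,AC17}. Numerically $P_*\approx0.76317$ \cite{SO08}. The Sudakov--Fernique inequality gives
\begin{equation}\label{eq:classical}
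0\le P(T)\le w(T),\qquad P(\mS^{m-1})+P(T)\le\xi_m(T)\le\sqrt m+w(T).
\end{equation}
The three comparisons rest on $1-R^2\le2(1-R)$, $RR'\le(R^2+R'^2)/2$, and $1-RR'\le(1-R)+(1-R')$ for $R,R'\in[-1,1]$.

\subsection{Prior work}

\noindent\underline{\emph{\textbf{Theoretical aspects:}}} The last bound in (\ref{eq:classical}) is Chevet's inequality in the form given by Gordon \cite{Che78,Gor85}. For finite $T$, the Laurent--Massart tail estimate \cite{LM00} and a union bound give another standard estimate of $\xi_m(T)^2$, with leading terms $m+2\sqrt{m\log|T|}+2\log|T|$.

On the cube with $m=n$, Stojnic \cite{Sto13a,Sto13b} obtained the SK lower bound in (\ref{eq:classical}), which is $1.7632$, and lowered Chevet's $1.7979$ to $1.7832$. He also proved the lower bound $0.32016$ for $-$Hop. When $m/n\to\infty$, the Hopfield model on the cube approaches the SK model \cite{Zha11}. At fixed $m/n$, variational formulas for its free energy have recently been obtained in \cite{OAI26,CCM26,ABCHIM26}. We are not aware of an earlier upper bound on $\xi_m$ in terms of $P$ and $w$ that improves on Chevet's at every fixed $m/n$, even on the cube.

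\medskip
\noindent\underline{\emph{\textbf{Algorithmic aspects:}}} Incremental message passing \cite{Mon19,AMS21} builds SK configurations from a martingale with values in $[-1,1]$. A version for rectangular matrices is developed in \cite{MZ24}. Chen's full support theorem \cite{Chen26} implies that the SK version reaches $P_*$. The CLuP algorithm of \cite{Sto25} reaches, in simulations with $m=n=8000$, the values $1.7735$ for $+$Hop and $0.3330$ for $-$Hop.

\subsection{Our contributions}

Our main result is the inequality
\begin{equation}\label{eq:main}
\xi_m(T)\le\sqrt{m+2\sqrt m\,P(T)+w(T)^2}+o(\sqrt N),\qquad N=\max\big\{m,\min\{n,\log|T|\}\big\},
\end{equation}
with an error that is uniform in $T$. Table \ref{tab:cube} shows what it gives on the cube.

\begin{table}[h]
\caption{Asymptotic bounds on $\xi_m(\mB^n)/\sqrt n$ as $m/n\to\alpha$, evaluated with $P_*\approx0.76317$}\vspace{.1in}
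\centering\def\arraystretch{1.2}
\begin{tabular}{||l||c|c|c||}\hline\hline
$\alpha$ & $1/4$ & $1$ & $4$\\ \hline\hline
Chevet's upper bound & $1.29788$ & $1.79788$ & $2.79788$\\ \hline
\textbf{Upper bound, Theorem \ref{thm:cube}} & $\mathbf{1.28444}$ & $\mathbf{1.77847}$ & $\mathbf{2.77296}$\\ \hline
Sixth-level prediction of \cite{Sto25} & -- & $1.77842$ & --\\ \hline
\textbf{Lower bound, Theorem \ref{thm:cube}} & $\mathbf{1.28428}$ & $\mathbf{1.77824}$ & $\mathbf{2.77266}$\\ \hline
Lower bound in (\ref{eq:classical}) & $1.26317$ & $1.76317$ & $2.76317$\\ \hline\hline
\end{tabular}
\label{tab:cube}
\end{table}

\begin{itemize}
\item We prove (\ref{eq:main}) as Theorem \ref{thm:main}. Up to its error term it implies Chevet's bound, because $P\le w$. It also implies the Laurent--Massart union bound, because $P\le\sqrt{\log|T|}$ and $w\le\sqrt{2\log|T|}$. None of its coefficients can be lowered, since it is an asymptotic equality on spheres.

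\item We characterize the sets on which Chevet's bound is asymptotically tight in the proportional regime (Corollary \ref{cor:tight}). The answer does not depend on $\alpha$.

\item On the cube we give a nearly matching lower bound for $+$Hop and the companion upper bound for $-$Hop (Theorem \ref{thm:cube}).
\end{itemize}

The central new step is Lemma \ref{lem:transfer}. It turns a Parisi-type upper bound for SK into one for $+$Hop by a M\"obius change of the order parameter, and pays for the difference with the Gaussian width. Its use of one Brownian motion for several control problems goes back to Borell \cite{Bor00}.

To apply that lemma we need Parisi-type bounds on arbitrary sets. We derive them in Sections \ref{sec:overlap} and \ref{sec:remove} from Guerra's interpolation \cite{Gue03} with an adaptively chosen path \cite{BM19,Mou21}. That part is in the spirit of the overlap concentration at fixed type of Chen, Ho and Issa \cite{CHI26} and of the interpolation approach of \cite{Int26}. We claim no priority for its method, and we prove in full the version we need.

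\section{Connecting the $+$Hop and SK models}\label{sec:connect}

We begin with some notation. A \emph{profile} is a nondecreasing function $\gamma:[0,1]\to(0,\infty)$. Let $q_\gamma(c)$ be the Lebesgue measure of $\{t:\gamma(t)\le c\}$, and set
\begin{equation}\label{eq:Lambda}
I(\gamma)\triangleq\int_0^1t\gamma(t)\,dt,\qquad
\Lambda(\theta,\nu)\triangleq\frac12\int_0^\infty(1-q_\theta q_\nu)\,dc
=\frac12\int_0^1\!\!\int_0^1\max\{\theta(t),\nu(t')\}\,dt\,dt'.
\end{equation}
Then $\Lambda(\gamma,\gamma)=I(\gamma)$. Write $\phi_T(g)=\sup_{x\in T}g\cdot x$. With $B$ a standard Brownian motion in $\R^n$, define
\begin{equation}\label{eq:Psi}
\Psi_T(\gamma)\triangleq\sup_v\ \E\left[\phi_T\Big(B_1+\int_0^1v_t\,dt\Big)-\int_0^1\frac{\|v_t\|^2}{2\gamma(t)}\,dt\right],
\end{equation}
where $v$ ranges over progressively measurable, square integrable processes.

Suppose that $\gamma$ equals $c_1,\dots,c_L$ on consecutive intervals of lengths $\delta_1,\dots,\delta_L$. For independent standard Gaussian vectors $h_k$ one then has the standard representation \cite{BD98,AC15}
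\begin{equation}\label{eq:nested}
\Psi_T(\gamma)=\mathcal R_1\cdots\mathcal R_L\,\phi_T\Big(\sum_k\sqrt{\delta_k}\,h_k\Big),\qquad
\mathcal R_kX=\frac1{c_k}\log\E_{h_k}e^{c_kX}.
\end{equation}
Indeed, the right side is $U(0,0)$ for the Cole--Hopf solution of
\begin{equation}\label{eq:pde}
\partial_tU+\tfrac12\operatorname{tr}\nabla^2U+\tfrac12\gamma\|\nabla U\|^2=0
\end{equation}
with $U(1,\cdot)=\phi_T$. By It\^o's formula the expectation in (\ref{eq:Psi}) equals $U(0,0)-\E\int\|v-\gamma\nabla U\|^2/(2\gamma)\,dt$.

The functional $\Psi_T(\gamma)$ increases with $T$ and with $\gamma$. For a constant $\Delta>0$ we also have
\begin{equation}\label{eq:shift}
\Psi_T(\gamma+\Delta)\le\Psi_T(\gamma)+\Delta/2.
\end{equation}
To see this, split $v=v'+v''$ in the proportions $\gamma:\Delta$. The cost splits as $\|v'\|^2/(2\gamma)+\|v''\|^2/(2\Delta)$, the function $\phi_T$ is $1$-Lipschitz, and $\|v''\|-\|v''\|^2/(2\Delta)\le\Delta/2$.

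The rest of this section proves the following theorem. Throughout, $C$ denotes absolute constants.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is $N_0$ with the following property. Let $N\ge N_0$ and $1\le m\le N$, and let $T\subseteq\mS^{n-1}$ be nonempty with $\min\{n,\log|T|\}\le N$. Then
\begin{equation}
\sqrt m+P(T)-\epsilon\sqrt N\ \le\ \xi_m(T)\ \le\ \sqrt{m+2\sqrt m\,P(T)+w(T)^2}+\epsilon\sqrt N.
\end{equation}
\end{theorem}

\subsection{Overlaps in lifted Gaussian models}\label{sec:overlap}

Fix a perfect square $K=\ell^2\ge4$ and a number $\beta\ge K^4$. Put $\Delta=\beta/(K+1)$ and $c_k=k\Delta$, so that $c_{K+1}=\beta$ and $\Delta\ge K^3/2\ge K^{3/2}$. Let $\Sigma$ be a finite set and let $z=(z_0,\dots,z_K)$ consist of independent standard Gaussian vectors. Given numbers $e_\sigma$ and vectors $u_\sigma=(u_{\sigma,0},\dots,u_{\sigma,K})$, set $H_\sigma=e_\sigma+u_\sigma\cdot z$ and
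\begin{equation}
\Phi_K=\frac1\beta\log\sum_{\sigma\in\Sigma}e^{\beta H_\sigma},\qquad
\Phi_{k-1}=\frac1{c_k}\log\E_{z_k}e^{c_k\Phi_k}\quad(1\le k\le K),\qquad F=\E\Phi_0.
\end{equation}
Each $\Phi_k$ is smooth in $z$ with bounded derivatives, which justifies the differentiations below.

Let $\Q$ denote expectation under the law of $(z,\sigma)$ whose density, with respect to Gaussian measure times counting measure, is
\begin{equation}\label{eq:tilt}
e^{\beta(H_\sigma-\Phi_K)}\prod_{k=1}^Ke^{c_k(\Phi_k-\Phi_{k-1})}=\exp\Big(\beta H_\sigma-\Delta\sum_{k=0}^K\Phi_k\Big).
\end{equation}
All variances and covariances refer to this law. Let $\cF_k$ be generated by $z_0,\dots,z_k$. Under $\Q_k$ we draw, in addition to $(z,\sigma)$, a replica $\sigma'$ from the conditional law of $\sigma$ given $\cF_k$, using fresh randomness. We record three facts.

\medskip\noindent\emph{Derivatives in $z$.} Let $v$ be a direction in the variables $z_0,\dots,z_k$. Put $X=u_\sigma\cdot v$, $X_j=\Q[X\mid\cF_j]$, and $X_{K+1}=X$. Differentiating the recursion gives $\partial_v\Phi_k=X_k$ and $\partial_v^2\Phi_k=\sum_{j=k+1}^{K+1}c_j\Q[(X_j-X_{j-1})^2\mid\cF_k]$. Hence
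\begin{equation}\label{eq:hess}
\Delta\Var(X\mid\cF_k)\le\partial_v^2\Phi_k\le\beta\Var(X\mid\cF_k).
\end{equation}
In particular each $\Phi_k$ is convex. By (\ref{eq:tilt}), the law of $z$ given $\sigma$ is therefore log-concave.

\medskip\noindent\emph{Pinning.} Let $k\ge1$. Given $\cF_{k-1}$, the vector $z_k$ has density proportional to $e^{-V}$, where $V=\|z_k\|^2/2-c_k\Phi_k$. For a unit direction $v$ in $z_k$, integration by parts gives $\Q[\partial_v^2V\mid\cF_{k-1}]=\Q[(\partial_vV)^2\mid\cF_{k-1}]\ge0$. Together with (\ref{eq:hess}) and $c_k\ge\Delta$, this yields
\begin{equation}\label{eq:pin}
\Q\big[\Cov(u_{\sigma,k}\mid\cF_k)\,\big|\,\cF_{k-1}\big]\preceq\Delta^{-2}\,\mathrm{Id}.
\end{equation}

\medskip\noindent\emph{Derivatives in a parameter.} If $e$ and $u$ are $C^1$ functions of a parameter, then $\dot F=\Q\dot H_\sigma$. Integration by parts in (\ref{eq:tilt}) gives $\Q[z_j\mid\sigma]=\beta u_{\sigma,j}-\Delta\sum_{k\ge j}\Q_k[u_{\sigma',j}\mid\sigma]$. Thus
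\begin{equation}\label{eq:deriv}
\dot F=\Q\,\dot e_\sigma+\beta\,\Q[\dot u_\sigma\cdot u_\sigma]-\Delta\sum_{k=0}^K\Q_k\sum_{j\le k}\dot u_{\sigma,j}\cdot u_{\sigma',j}.
\end{equation}
It follows that $F$ increases with each $e_\sigma$, and that for two models with all $\|u_\sigma\|,\|\hat u_\sigma\|\le3$,
\begin{equation}\label{eq:stable}
|F-\hat F|\le\max_\sigma|e_\sigma-\hat e_\sigma|+6\beta\max_\sigma\|u_\sigma-\hat u_\sigma\|.
\end{equation}

The next lemma says that the overlap of two replicas is nearly determined by their branching level and by one of them.

\begin{lemma}\label{lem:overlap}
Let $x_\sigma$, $\sigma\in\Sigma$, be unit vectors. Suppose that for each $1\le k\le K$ a fixed block of coordinates of $u_{\sigma,k}$ equals $x_\sigma/K$. Define
\[
\bar x_k=\Q[x_\sigma\mid\cF_k],\qquad\mu_k=\min_{k\le j\le K}\|\bar x_j\|^2,\qquad\rho_{\sigma,k}=\Q[\mu_k\mid\sigma].
\]
Then $0\le\rho_{\sigma,1}\le\dots\le\rho_{\sigma,K}\le1$, these numbers are continuous in $(e,u)$, and
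\[
\sum_{k=1}^K\Q_k\,|x_\sigma\cdot x_{\sigma'}-\rho_{\sigma,k}|\le19K^{3/4}.
\]
\end{lemma}

\begin{proof}
The ordering is immediate. Continuity follows from dominated convergence, as every $\sigma$ has positive probability.

Put $\Gamma_k=\Cov(x_\sigma\mid\cF_k)$, $\kappa_k=\Q\|\Gamma_k\|_{\rm op}$, $\bar x_{K+1}=x_\sigma$, and $\Gamma_{K+1}=0$. We have $\Gamma_k=\Q[\Gamma_{k+1}\mid\cF_k]+\Cov(\bar x_{k+1}\mid\cF_k)$. By (\ref{eq:pin}), $\kappa_k\le K^2\Delta^{-2}+\Q\|\bar x_{k+1}-\bar x_k\|^2$. Summing gives
\begin{equation}\label{eq:kappa}
\sum_{k=1}^K\kappa_k\le2.
\end{equation}
Each of $x_\sigma\cdot x_{\sigma'}-x_\sigma\cdot\bar x_k$ and $x_\sigma\cdot\bar x_k-\|\bar x_k\|^2$ has second moment at most $\kappa_k$ under $\Q_k$. Also
\[
0\le\|\bar x_k\|^2-\mu_k\le2\max_{j\ge k}|\bar x_k\cdot(\bar x_j-\bar x_k)|,
\]
and the right side has second moment at most $16\kappa_k$ by Doob's inequality. In the norm $\|(Y_k)\|_*^2=\sum_{k=1}^K\Q_kY_k^2$ we therefore have
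\begin{equation}\label{eq:thermal}
\|(x_\sigma\cdot\bar x_k-\mu_k)\|_*\le5\sqrt2,\qquad\|(x_\sigma\cdot x_{\sigma'}-\mu_k)\|_*\le6\sqrt2.
\end{equation}

Split $\{1,\dots,K\}$ into $\ell$ consecutive windows $W$ of length $\ell$, and let $W(k)$ be the window containing $k$. Put $f_W=\ell^{-1}\sum_{k\in W}x_\sigma\cdot\bar x_k$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:window}
\|(x_\sigma\cdot\bar x_k-f_{W(k)})\|_*^2\le\ell\sum_W\Q\|\bar x_{\max W}-\bar x_{\min W}\|^2\le\ell.
\end{equation}

Now condition on $\sigma$. Let $v$ be the vector $x_\sigma$ placed in the distinguished block of $z_1$, and let $M=\sum_{k\in W}\nabla^2\Phi_k\succeq0$. Then $f_W=(K/\ell)\,\partial_v\sum_{k\in W}\Phi_k$, so $\nabla f_W=(K/\ell)Mv$. By (\ref{eq:tilt}), the conditional density of $z$ is $e^{-V}$ with $\nabla^2V\succeq\mathrm{Id}+\Delta M$. The Brascamp--Lieb inequality \cite{BL76} states that under such a density $\Var f\le\E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$. Using $M(\mathrm{Id}+\Delta M)^{-1}M\preceq M/\Delta$ and then (\ref{eq:hess}), we get
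\[
\Var(f_W\mid\sigma)\le\frac{K^2}{\ell^2\Delta}\,\Q[v^\top Mv\mid\sigma]\le\frac{\beta}{\ell^2\Delta}\sum_{k\in W}\Q\big[\|\Gamma_k\|_{\rm op}\,\big|\,\sigma\big].
\]
Since $\beta/(\ell^2\Delta)\le2$, (\ref{eq:kappa}) gives $\|(f_{W(k)}-\Q[f_{W(k)}\mid\sigma])\|_*^2\le4\ell$.

The number $\rho_{\sigma,k}$ is the best $L^2$ approximation of $\mu_k$ by a function of $\sigma$. With (\ref{eq:thermal}) and (\ref{eq:window}) it follows that $\|(\mu_k-\rho_{\sigma,k})\|_*\le5\sqrt2+3\sqrt\ell$. Hence $\|(x_\sigma\cdot x_{\sigma'}-\rho_{\sigma,k})\|_*\le11\sqrt2+3\sqrt\ell\le19K^{1/4}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Removing the random matrix}\label{sec:remove}

We need a lower bound for SK and an upper bound for $+$Hop. One interpolation gives both.

\begin{proposition}\label{prop:remove}
Let $K$ and $\beta$ be as above, and let $T\subset\mS^{n-1}$ and $Y\subset\mS^{m-1}$ be finite and nonempty.
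\begin{enumerate}
\item[(i)] There is a partition of $T$ into at most $(K^2+1)^K$ sets $T_i$, with profiles $\gamma_i\le\sqrt2\beta$, such that for every $i$
\[
\Psi_{T_i}(\gamma_i)-\tfrac12I(\gamma_i)\le P(T)+\beta^{-1}\log|T|+C\beta K^{-1/4}.
\]
\item[(ii)] For every profile $\theta\le\beta$ there is a profile $\nu$ such that
\[
\E\max_{x\in T,\,y\in Y}y^\top Gx\le\Psi_T(\theta)+\Psi_Y(\nu)-\Lambda(\theta,\nu)+\beta^{-1}\log(|T||Y|)+C\beta K^{-1/4}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In case (i), take $\Sigma=T$, $x_\sigma=y_\sigma=\sigma$, and $G$ of size $n\times n$. In case (ii), take $\Sigma=T\times Y$ and $\sigma=(x_\sigma,y_\sigma)$. In case (ii) we may assume that $\theta$ takes values in $\{c_1,\dots,c_{K+1}\}$. Indeed, rounding it up increases $\Lambda$, and by (\ref{eq:shift}) it increases $\Psi_T$ by at most $\Delta/2$.

\medskip\noindent\emph{Step 1: the interpolation.} For $s\in[0,1]$, each $\sigma$ carries numbers $e_\sigma$ and $q_{\sigma,k},p_{\sigma,k}$, $1\le k\le K$, all equal to zero at $s=0$. With $q_{\sigma,0}=p_{\sigma,0}=0$, put
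\[
a_{\sigma,k}=\sqrt{K^{-2}+(q_{\sigma,k}-q_{\sigma,k-1})_+},\qquad
b_{\sigma,k}=\sqrt{K^{-2}+(p_{\sigma,k}-p_{\sigma,k-1})_+},
\]
and let $\lambda_\sigma=(a_{\sigma,k},b_{\sigma,k})_k\in\R^{2K}$. Consider
\[
H_\sigma=e_\sigma+\sqrt{1-s}\,y_\sigma^\top Gx_\sigma+\sum_{k=1}^K\Big(a_{\sigma,k}\,g_k\cdot y_\sigma+b_{\sigma,k}\,h_k\cdot x_\sigma+\frac{h_k'\cdot x_\sigma}K\Big)+\frac{\zeta\cdot\lambda_\sigma}K.
\]
Here $z_0=G$, $z_1=(g_1,h_1,h_1',\zeta)$, and $z_k=(g_k,h_k,h_k')$ for $k\ge2$. Let $\rho_{\sigma,k}$ be given by Lemma \ref{lem:overlap} for this model. Put $\pi_{\sigma,k}=\rho_{\sigma,k}$ in case (i) and $\pi_{\sigma,k}=q_\theta(c_k)$ in case (ii), and set $\rho_{\sigma,0}=\pi_{\sigma,0}=0$. Let the parameters solve
\begin{equation}\label{eq:ode}
\dot q_{\sigma,k}=\rho_{\sigma,k},\qquad\dot p_{\sigma,k}=\pi_{\sigma,k},\qquad
\dot e_\sigma=\frac\beta2(1-\rho_{\sigma,K}-\pi_{\sigma,K})+\frac\Delta2\sum_{k=1}^K\rho_{\sigma,k}\pi_{\sigma,k}.
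\end{equation}
This is a finite system with a bounded continuous right side, so Peano's theorem gives a $C^1$ solution on $[0,1]$. Along it, $q_{\sigma,k}$ and $p_{\sigma,k}$ lie in $[0,s]$ and are nondecreasing in $k$. Moreover $\|\lambda_\sigma\|\le2$, $\|\dot\lambda_\sigma\|\le K$, and $\|u_\sigma\|\le3$.

\medskip\noindent\emph{Step 2: $F$ is nearly constant.} Apply (\ref{eq:deriv}) for $s<1$. The $\zeta$ block contributes at most $4\beta/K$ in absolute value, and the $h_k'$ blocks contribute nothing.

By (\ref{eq:pin}) for the $\zeta$ block, $\Q\operatorname{tr}\Cov(\lambda_\sigma\mid\cF_1)\le2K^3\Delta^{-2}$. Hence $\Q_k\|\lambda_\sigma-\lambda_{\sigma'}\|\le2K^{3/2}/\Delta$ for every $k\ge1$. Replacing $a_{\sigma',j},b_{\sigma',j}$ by $a_{\sigma,j},b_{\sigma,j}$ in the $g_j$ and $h_j$ blocks of (\ref{eq:deriv}) therefore costs at most $2K^{7/2}\le2\beta K^{-1/2}$.

Next, $\sum_{j\le k}\dot a_{\sigma,j}a_{\sigma,j}=\rho_{\sigma,k}/2$ and $\sum_{j\le k}\dot b_{\sigma,j}b_{\sigma,j}=\pi_{\sigma,k}/2$. The matrix block gives $\dot u_{\sigma,0}\cdot u_{\sigma',0}=-\frac12(x_\sigma\cdot x_{\sigma'})(y_\sigma\cdot y_{\sigma'})$. With the choice of $\dot e_\sigma$ in (\ref{eq:ode}), these terms combine to
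\[
\dot F=\frac\Delta2\sum_{k=0}^K\Q_k\big[(x_\sigma\cdot x_{\sigma'}-\rho_{\sigma,k})(y_\sigma\cdot y_{\sigma'}-\pi_{\sigma,k})\big]+O(\beta K^{-1/2}).
\]
Lemma \ref{lem:overlap} now gives $|F(1)-F(0)|\le C\beta K^{-1/4}$.

\medskip\noindent\emph{Step 3: the endpoints.} At $s=0$ the coefficients of $z_1,\dots,z_K$ have total norm at most $CK^{-1/2}$. By (\ref{eq:stable}),
\begin{equation}\label{eq:start}
-C\beta K^{-1/2}\le F(0)-\E\max_\sigma y_\sigma^\top Gx_\sigma\le\beta^{-1}\log|\Sigma|+C\beta K^{-1/2}.
\end{equation}

At $s=1$, round each $q_{\sigma,k}$ down to a multiple $\hat q_{\sigma,k}$ of $K^{-2}$. Put $\hat p=\hat q$ in case (i) and $\hat p=p$ in case (ii). Let $\nu_\sigma$ and $\theta_\sigma$ be profiles with values in $\{c_1,\dots,c_{K+1}\}$ whose distribution functions at $c_k$ are $\hat q_{\sigma,k}$ and $\hat p_{\sigma,k}$. Let $\hat F$ be the functional associated with
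\begin{align*}
\hat H_\sigma&=\hat e_\sigma+\sum_{k=1}^K\Big(\sqrt{\hat q_{\sigma,k}-\hat q_{\sigma,k-1}}\;g_k\cdot y_\sigma+\sqrt{\hat p_{\sigma,k}-\hat p_{\sigma,k-1}}\;h_k\cdot x_\sigma\Big),\\
\hat e_\sigma&=\frac\beta2(1-\hat q_{\sigma,K}-\hat p_{\sigma,K})+\frac\Delta2\sum_{k=1}^K\hat q_{\sigma,k}\hat p_{\sigma,k}
=\frac\beta2(1-\hat q_{\sigma,K})+\frac\beta2(1-\hat p_{\sigma,K})-\Lambda(\theta_\sigma,\nu_\sigma).
\end{align*}
Then $\|u_\sigma-\hat u_\sigma\|\le CK^{-1/2}$. In case (i), Jensen's inequality gives $\int_0^1\rho_{\sigma,k}^2\,ds\ge q_{\sigma,k}^2$, so $e_\sigma\ge\hat e_\sigma-C\beta K^{-2}$. In case (ii), $\pi$ does not depend on $s$, so $|e_\sigma-\hat e_\sigma|\le C\beta K^{-2}$. By (\ref{eq:stable}) and monotonicity in $e$,
\begin{equation}\label{eq:end}
\hat F\le F(1)+C\beta K^{-1/2}\ \text{ in case (i)},\qquad F(1)\le\hat F+C\beta K^{-1/2}\ \text{ in case (ii)}.
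\end{equation}

\medskip\noindent\emph{Step 4: the partition.} Partition $\Sigma$ according to the vector $\hat q_\sigma$. This gives $J\le(K^2+1)^K$ nonempty sets $\Sigma_i$, on each of which the profiles are fixed, say $\theta_i$ and $\nu_i$. Let $\hat\Phi_k^i$ and $\hat F_i$ be obtained by restricting the sum to $\Sigma_i$. Downward induction, using the subadditivity of $t\mapsto t^{c_k/c_{k+1}}$, gives $e^{c_{k+1}\hat\Phi_k}\le\sum_ie^{c_{k+1}\hat\Phi_k^i}$ for $0\le k\le K$. At $k=0$ nothing is random, so
\begin{equation}\label{eq:parts}
\max_i\hat F_i\le\hat F\le\max_i\hat F_i+\Delta^{-1}\log J\le\max_i\hat F_i+1.
\end{equation}

The terms $\frac\beta2(1-\hat q_{\sigma,K})$ and $\frac\beta2(1-\hat p_{\sigma,K})$ are exactly what one gets by adding a level $K+1$ with exponent $\beta$ and field variances $1-\hat q_{\sigma,K}$ and $1-\hat p_{\sigma,K}$. After adding that level, replace $\beta^{-1}\log\sum_{\Sigma_i}e^{\beta(\cdot)}$ by $\max_{\Sigma_i}(\cdot)$. This lowers the value by an amount in $[0,\beta^{-1}\log|\Sigma|]$, and (\ref{eq:nested}) applies.

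In case (i) the two fields add up to $\sqrt2$ times a standard one. With $T_i=\Sigma_i$ and $\gamma_i=\sqrt2\nu_i$,
\[
\hat F_i\ge\sqrt2\,\Psi_{T_i}(\sqrt2\nu_i)-I(\nu_i)=\sqrt2\,\big(\Psi_{T_i}(\gamma_i)-\tfrac12I(\gamma_i)\big).
\]
In case (ii), enlarge $\Sigma_i$ to $T\times Y$ and use the independence of the two fields:
\[
\hat F_i\le\Psi_T(\theta)+\Psi_Y(\nu_i)-\Lambda(\theta,\nu_i)+\beta^{-1}\log|\Sigma|.
\]
Combining these bounds with Step 2 and (\ref{eq:start})--(\ref{eq:parts}) proves both statements.
\end{proof}

\subsection{From an SK profile to a $+$Hop profile}

We first arrange that the SK profile is not too large.

\begin{lemma}\label{lem:trunc}
Let $T$ be finite, let $P'>0$, and let $\gamma$ be a profile with $\Psi_T(\gamma)-\frac12I(\gamma)\le P'$. Then some profile $\tilde\gamma\le\gamma$ satisfies the same inequality and also $I(\tilde\gamma)\le P'$.
\end{lemma}

\begin{proof}
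For $0<\tau\le1$ put $\gamma_\tau(t)=\sqrt\tau\,\gamma(\tau t)$. By Brownian scaling, the problem (\ref{eq:Psi}) with horizon $\tau$ has value $\sqrt\tau\,\Psi_T(\gamma_\tau)$. Any control on $[0,\tau]$ can be continued by $v_t=\gamma(t)x_*$, where $x_*\in T$ is a maximizer at time $\tau$. Hence $\Psi_T(\gamma)\ge\sqrt\tau\,\Psi_T(\gamma_\tau)+\frac12\int_\tau^1\gamma$. Since $I(\gamma_\tau)=\tau^{-3/2}\int_0^\tau t\gamma(t)\,dt$, we get
\[
\sqrt\tau\,\big(\Psi_T(\gamma_\tau)-\tfrac12I(\gamma_\tau)-P'\big)\le\psi(\tau)\triangleq\Psi_T(\gamma)-\frac12\int_\tau^1\gamma(t)\,dt-\frac1{2\tau}\int_0^\tau t\gamma(t)\,dt-\sqrt\tau P'.
\]
We have $\psi(1)\le0$ and $\psi'(\tau)=(I(\gamma_\tau)-P')/(2\sqrt\tau)$. The function $I(\gamma_\tau)$ is continuous in $\tau$ and tends to zero with $\tau$. Take the largest $\tau$ with $I(\gamma_\tau)\le P'$. Then $\psi(\tau)\le\psi(1)\le0$, so $\tilde\gamma=\gamma_\tau$ works.
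\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $\Psi_T(\gamma)-\frac12I(\gamma)\le P'$ and $I(\gamma)\le P'$. For every $m\ge1$ there is a profile $\theta\le\gamma(1)\big(\sqrt m+P'+\gamma(1)\big)/\sqrt m$ such that, for every profile $\nu$,
\[
\Psi_T(\theta)+\Psi_{\mS^{m-1}}(\nu)-\Lambda(\theta,\nu)\le\sqrt{m+2\sqrt m\,P'+w(T)^2}.
\]
\end{lemma}

\begin{proof}
Put $a(t)=P'-I(\gamma)+\int_t^1\gamma$. This function is nonnegative and decreasing, and $\int_0^1a=P'$. With $\|a\|$ its $L^2[0,1]$ norm, define
\[
\omega=\sqrt m+a,\qquad r^2=\int_0^1\omega^2=m+2\sqrt m\,P'+\|a\|^2,\qquad D_*=\frac{r\sqrt m}\omega,\qquad p(t)=\int_0^t\frac{\omega^2}{r^2}.
\]
The derivative of $D_*$ is $\nu_*=r\sqrt m\,\gamma/\omega^2$, which is a profile. The map $p$ is an increasing bijection of $[0,1]$, and
\begin{equation}\label{eq:ids}
p'=m/D_*^2,\qquad\nu_*p'=\sqrt m\,\gamma/r.
\end{equation}
Define $\theta$ by $\theta(p(t))=\nu_*(t)$. The stated bound on $\theta$ follows from $\omega\ge\sqrt m$ and $r\le\omega(0)$.

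\medskip\noindent\emph{Step 1: the set $T$.} In (\ref{eq:Psi}) for $\Psi_T(\theta)$, change time by $p$. The Brownian motion becomes $r^{-1}\int\omega\,dB$. Writing $v_{p(t)}\,p'(t)=(\sqrt m/r)\,\hat v_t$ and using (\ref{eq:ids}), we obtain
\[
\Psi_T(\theta)=\sup_{\hat v}\ \E\left[\phi_T\Big(\frac{\sqrt m}r\Big(B_1+\int_0^1\hat v\,dt\Big)+\frac1r\int_0^1a\,dB\Big)-\frac{\sqrt m}r\int_0^1\frac{\|\hat v\|^2}{2\gamma}\,dt\right].
\]
The function $\phi_T$ is subadditive and positively homogeneous, and $\E\phi_T(\int a\,dB)=\|a\|w(T)$. Therefore
\begin{equation}\label{eq:Tside}
\Psi_T(\theta)\le\frac{\sqrt m\,\Psi_T(\gamma)+\|a\|w(T)}r\le\frac{\sqrt m\,\big(P'+\frac12I(\gamma)\big)+\|a\|w(T)}r.
\end{equation}

\medskip\noindent\emph{Step 2: the sphere.} Given $\nu$, put $D_0=D_*(0)$ and $D(t)=D_0+\int_0^t\nu$. The function
\[
U(t,g)=\frac{\|g\|^2}{2D(t)}+\frac m2\int_t^1\frac{dt'}{D(t')}+\frac{D(1)}2,\qquad g\in\R^m,
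\]
solves (\ref{eq:pde}) with coefficient $\nu$, and $U(1,g)\ge\|g\|$. It\^o's formula gives $\Psi_{\mS^{m-1}}(\nu)\le U(0,0)$, that is,
\[
2\big(\Psi_{\mS^{m-1}}(\nu)-\Lambda(\theta,\nu)\big)\le\mathcal J(\nu)\triangleq D(1)+m\int_0^1\frac{dt}{D(t)}-2\Lambda(\theta,\nu).
\]

We claim that $\mathcal J(\nu)\le\mathcal J(\nu_*)$. Write $q=q_\nu$ and
\[
\bar D(c)\triangleq D(q(c))=D_0+c\,q(c)-\int_0^cq.
\]
This is affine in $q$. For $f\in C^1(0,\infty)$ and $b>c\ge0$ we have $f(\bar D(b))-f(\bar D(c))=\int_{\{c<\nu\le b\}}f'(D)\,\nu\,dt$. Fubini's theorem then gives
\begin{equation}\label{eq:fubini}
\int_c^\infty\big(f(\bar D(b))-f(\bar D(c))\big)\frac{db}{b^2}=\int_{q(c)}^1f'(D(t))\,dt.
\end{equation}
Take $f=\log$ and $c=0$, and use $D(1)=D_0+\int_0^\infty(1-q)$. This gives
\[
\mathcal J(\nu)=D_0+m\int_0^\infty\log\frac{\bar D(c)}{D_0}\,\frac{dc}{c^2}-\int_0^\infty q\,(1-q_\theta)\,dc.
\]
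Let $q_*$ and $\bar D_*$ correspond to $\nu_*$. The difference $q-q_*$ has compact support in $(0,\infty)$. Concavity of the logarithm and Fubini's theorem give
\[
\mathcal J(\nu)-\mathcal J(\nu_*)\le\int_0^\infty(q-q_*)(c)\left[\int_c^\infty\Big(\frac m{\bar D_*(c)}-\frac m{\bar D_*(b)}\Big)\frac{db}{b^2}-\big(1-q_\theta(c)\big)\right]dc.
\]
By (\ref{eq:fubini}) for $\nu_*$ with $f(D)=-m/D$, the inner integral equals $\int_{q_*(c)}^1m/D_*^2$. By (\ref{eq:ids}) this is $1-p(q_*(c))=1-q_\theta(c)$. The bracket vanishes, which proves the claim.

It remains to evaluate $\mathcal J(\nu_*)$. The second form of (\ref{eq:Lambda}) and an integration by parts give
\[
2\Lambda(\theta,\nu_*)=\int_0^1\nu_*\,(tp'+p)\,dt=\frac{\sqrt m}rI(\gamma)+D_*(1)-m\int_0^1\frac{dt}{D_*}.
\]
Also $m\int_0^1dt/D_*=\sqrt m(\sqrt m+P')/r$. Hence
\begin{equation}\label{eq:Sside}
\Psi_{\mS^{m-1}}(\nu)-\Lambda(\theta,\nu)\le\tfrac12\mathcal J(\nu_*)=\frac{\sqrt m\,\big(\sqrt m+P'-\frac12I(\gamma)\big)}r.
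\end{equation}

\medskip\noindent\emph{Step 3: adding up.} In the sum of (\ref{eq:Tside}) and (\ref{eq:Sside}) the terms $I(\gamma)$ cancel. What remains is
\[
\frac{m+2\sqrt m\,P'+\|a\|\,w(T)}{\sqrt{m+2\sqrt m\,P'+\|a\|^2}}\le\sqrt{m+2\sqrt m\,P'+w(T)^2},
\]
by the Cauchy--Schwarz inequality in $\R^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound follows from (\ref{eq:classical}) and $P(\mS^{m-1})\sim\sqrt m$. For the upper bound, fix $\delta\in(0,1)$. If $m<\delta^2N$, Chevet's bound already gives $\xi_m(T)\le w(T)+\delta\sqrt N$. So assume $m\ge\delta^2N$.

Suppose first that $\log|T|\le N$. Then $P(T)\le\sqrt N$ and $\xi_m(T)\le3\sqrt N$. We use Proposition \ref{prop:remove} twice, each time with $\beta$ a multiple of $\sqrt N$. In both uses $K$ depends only on $\delta$ and is so large that $C\beta K^{-1/4}\le\delta\sqrt N$. The condition $\beta\ge K^4$ then holds for large $N$.

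Apply part (i) with $\beta=\sqrt N/\delta$, and then Lemma \ref{lem:trunc} with $P'=P(T)+2\delta\sqrt N$. This gives a partition into $J$ sets $T_i$, with $J$ bounded in terms of $\delta$, and profiles $\gamma_i\le\sqrt{2N}/\delta$ that satisfy the hypotheses of Lemma \ref{lem:transfer}. That lemma supplies profiles $\theta_i\le9\delta^{-3}\sqrt N$.

Let $Y$ be a $\delta$-net of $\mS^{m-1}$ with $|Y|\le(3/\delta)^m$. Then $\xi_m(T_i)\le\E\max_{T_i\times Y}y^\top Gx+3\delta\sqrt N$. Apply part (ii) to $T_i$, $Y$ and $\theta_i$ with $\beta=9\delta^{-3}\sqrt N$, for which $\beta^{-1}\log(|T||Y|)\le\delta\sqrt N$. Since $\Psi_Y\le\Psi_{\mS^{m-1}}$, Lemma \ref{lem:transfer} gives
\[
\xi_m(T_i)\le\sqrt{m+2\sqrt m\,P'+w(T_i)^2}+5\delta\sqrt N\le\sqrt{m+2\sqrt m\,P(T)+w(T)^2}+7\delta\sqrt N.
\]
Each $\max_{x\in T_i}\|Gx\|$ is $1$-Lipschitz in $G$, so Gaussian concentration gives $\xi_m(T)\le\max_i\xi_m(T_i)+\sqrt{2\log J}$. For large $N$ this proves the upper bound with error $8\delta\sqrt N$.

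Suppose instead that $n\le N$. Take a $\delta$-net $T'\subseteq T$ with $\log|T'|\le N\log(3/\delta)$. Then $\xi_m(T)\le\xi_m(T')+\delta\,\E\|G\|_{\rm op}\le\xi_m(T')+2\delta\sqrt N$. Apply the finite case to $T'$ with $N\log(3/\delta)$ in place of $N$, and use the monotonicity of $P$ and $w$. The total error is at most $10\delta\sqrt{N\log(3/\delta)}$, which is below $\epsilon\sqrt N$ for small $\delta$.
\end{proof}

\section{Practical relevance}

\subsection{When Chevet's bound is tight}

\begin{corollary}\label{cor:tight}
Let $m/n\to\alpha\in(0,\infty)$ and let $T_n\subseteq\mS^{n-1}$ be nonempty. With $P=P(T_n)$ and $w=w(T_n)$,
\[
\frac{\sqrt m}{\sqrt m+w}\,(w-P)-o(\sqrt n)\ \le\ \sqrt m+w-\xi_m(T_n)\ \le\ w-P+o(\sqrt n).
\]
In particular, $\xi_m(T_n)=\sqrt m+w-o(\sqrt n)$ if and only if $P=w-o(\sqrt n)$.
\end{corollary}

\begin{proof}
Let $\Xi^2=m+2\sqrt mP+w^2$. Then $(\sqrt m+w)^2-\Xi^2=2\sqrt m(w-P)$ and $\Xi\le\sqrt m+w$. The display now follows from Theorem \ref{thm:main}. The last statement uses $w\le\sqrt n$.
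\end{proof}

\subsection{The binary cube}

To complement Theorem \ref{thm:main} on the cube we construct configurations. The next lemma is a rectangular form of incremental message passing \cite{Mon19,AMS21,MZ24}. As in \cite{HCKO26}, we arrange for the queries to return exactly Gaussian vectors.

\begin{lemma}\label{lem:mart}
Let $B$ be a real Brownian motion and let $M_t=\int_0^tu_s\,dB_s$ be a martingale in its filtration, with $\E M_t^2=t$ on $[0,1]$ and $M_1\in\{\pm1\}$. Put $a(t)=\E u_t$, and let $m/n\to\alpha\in(0,\infty)$. For either sign and any $\epsilon>0$, there are random $x\in\mB^n$ for which $\|Gx\|^2/n$ converges in probability to a constant within $\epsilon$ of $\int_0^1(\sqrt\alpha\pm a)^2\,dt$.
\end{lemma}

\begin{proof}
Replacing $(B,u)$ by $(-B,-u)$ exchanges the signs, so consider the plus sign. Fix $L$ and a unit vector $y_1\in\R^m$. We build $n$ independent copies of $(B,M)$ in $L$ steps of duration $1/L$, together with orthonormal vectors $y_j\in\R^m$ and orthonormal vectors $v_j\in\R^n$.

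At step $j$, let $\Pi$ be the projection on the span of $v_1,\dots,v_{j-1}$. With a fresh standard Gaussian vector $z_j'$, set $z_j=(\mathrm{Id}-\Pi)G^\top y_j+\Pi z_j'$. Extend the $n$ Brownian paths by the increments $z_j/\sqrt L$, filling in fresh Brownian bridges. Let $d_j\in\R^n$ collect the corresponding increments of $M$. Obtain $v_j$ from $d_j$, and then $y_{j+1}$ from $Gv_j$, by Gram--Schmidt, making an arbitrary orthonormal choice if a remainder vanishes.

Before step $j$ only $G^\top y_i$ and $Gv_i$, $i<j$, have been revealed. Given this past, the block of $G$ between the orthogonal complements of these $y_i$ and $v_i$ is standard Gaussian. So $z_j$ is standard Gaussian and independent of the past, and the $n$ paths are indeed independent Brownian motions. For the same reason
\[
Gv_j=\sum_{i\le j}(z_i\cdot v_j)\,y_i+\chi_j\,y_{j+1},
\]
where $\chi_j^2$ is chi-squared with $m-j$ degrees of freedom.

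Let $a_j$ be the average of $a$ over the $j$th time interval. By the law of large numbers, $d_i\cdot d_j/n\to\mathbf 1_{i=j}/L$ and $z_i\cdot d_j/n\to\mathbf 1_{i=j}\,a_j/\sqrt L$. Hence $z_i\cdot v_j/\sqrt n\to\mathbf 1_{i=j}\,a_j$. The vector $x=n^{-1/2}\sum_jd_j$ lies in $\mB^n$ and equals $L^{-1/2}\sum_jv_j+o(1)$. Thus, in probability,
\[
\frac{\|Gx\|^2}n\longrightarrow\frac1L\Big(a_1^2+\sum_{j=2}^L(\sqrt\alpha+a_j)^2+\alpha\Big).
\]
Since $|a|\le1$, the right side tends to $\int_0^1(\sqrt\alpha+a)^2$ as $L\to\infty$.
\end{proof}

We use two martingales. The first is a time-changed Krivine diffusion \cite{EN19}. Put $k(t)=\sqrt{\frac\pi2\cos\frac{\pi t}2}$ and $M_1=\operatorname{sign}\int_0^1k\,dB$, and let $M_t$ be the conditional expectation of $M_1$ at time $t$. The arcsine identity gives $\E M_t^2=\frac2\pi\arcsin\int_0^tk^2=t$. Gaussian regression gives $a=\sqrt{2/\pi}\,k$. So
\begin{equation}\label{eq:krivine}
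\int_0^1a^2=\frac2\pi,\qquad\int_0^1a=\varrho\triangleq\int_0^1\sqrt{\cos\tfrac{\pi t}2}\,dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.76275\ldots
\end{equation}

The second is the Parisi martingale $M_t=\partial_xU(t,X_t)\in[-1,1]$. Here $U$ solves (\ref{eq:pde}) in dimension one with $U(1,x)=|x|$, the coefficient $\gamma$ is the zero-temperature SK minimizer, and $dX=\gamma\,\partial_xU\,dt+dB$ with $X_0=0$. We use two known facts. First, $\E M_t^2=t$ for all $t<1$ \cite[Theorem 1.3 and Proposition 3.2]{Chen26}, which forces $M_1=\pm1$. Second, this identity implies $\E[M_1B_1]=P_*$ \cite{AMS21}; see also \cite[(4.3)--(4.4)]{HCKO26}. Moreover $\|a\|^2=\E[M_1\int a\,dB]\le\E|\int a\,dB|=\sqrt{2/\pi}\,\|a\|$. So
\begin{equation}\label{eq:parisi}
\int_0^1a^2\le\frac2\pi,\qquad\int_0^1a=P_*.
\end{equation}
The following theorem collects the consequences.

\begin{theorem}\label{thm:cube}
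Let $m/n\to\alpha\in(0,\infty)$. Let $f^+$ and $f^-$ be any limit points of $n^{-1/2}\,\E\max_{x\in\mB^n}\|Gx\|$ and $n^{-1/2}\,\E\min_{x\in\mB^n}\|Gx\|$, respectively. Then
\[
\alpha+\frac2\pi+2\sqrt\alpha\,\varrho\ \le\ (f^+)^2\ \le\ \alpha+\frac2\pi+2\sqrt\alpha\,P_*,\qquad
(f^-)^2\ \le\ \alpha+\frac2\pi-2\sqrt\alpha\,P_*.
\]
\end{theorem}

\begin{proof}
The upper bound on $f^+$ is Theorem \ref{thm:main} for $T=\mB^n$. The lower bound on $f^+$ is Lemma \ref{lem:mart} with the plus sign and (\ref{eq:krivine}). The bound on $f^-$ is Lemma \ref{lem:mart} with the minus sign and (\ref{eq:parisi}). Convergence in probability passes to expectations because $\|G\|_{\rm op}/\sqrt n$ is bounded in $L^2$.
\end{proof}

\subsection{Numerical evaluations}

The decimals in this subsection use the numerical value $P_*\approx0.76317$; the theorems do not. For every $\alpha>0$, the ratio of the two bounds on $f^+$ is at most
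\[
1+\frac{\sqrt\alpha\,(P_*-\varrho)}{\alpha+2/\pi+2\sqrt\alpha\,\varrho}\le1+\frac{P_*-\varrho}{2(\sqrt{2/\pi}+\varrho)}\approx1+1.3\times10^{-4}.
\]
At $\alpha=1$ we get $1.7782\le f^+\le1.7785$. The upper bound is about $5\times10^{-5}$ above the sixth-level prediction of \cite{Sto25}. We also get $f^-\le0.3321$, slightly below the value $0.3330$ reached there in simulations.

\section{Conclusion}

We asked whether a general law lies behind the numerical relation (\ref{eq:coincidence}) between the Hopfield and SK constants. For $+$Hop it does. On every set of unit vectors, up to an error $o(m+n)$, the squared ground state energy lies between $(\sqrt m+P)^2$ and $(\sqrt m+P)^2+w^2-P^2$. The upper bound is nearly attained on the cube because a single martingale is optimal for the Gaussian width and almost optimal for SK.

Two questions remain open. We proved the $-$Hop bound $m-2\sqrt m\,P+w^2$ only on the cube. The argument of Section \ref{sec:connect} does not give it for general sets, because $-\|Gx\|$ is not a maximum of linear functions of $G$. We also do not know whether the error in Theorem \ref{thm:main} can be replaced by an absolute constant.

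\end{document}
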